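# Worst-case lower bounds for automatic penalty parameter selection in ADMM for unilateral contact with a rough foundation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much can be gained by selecting the scalar penalty parameter of the alternating direction method of multipliers (ADMM) for frictionless contact, discretized by linear finite elements on a quasi-uniform mesh of size $h$. For every polyhedral body and every fine mesh, we show that there are a foundation and a load step on which all sequences of penalty parameters are slow, even those chosen with knowledge of the solution. Reaching the relative accuracy $h^{1/2}$ takes at least $c\,h^{-1/4}|\ln h|^{-3}$ iterations in 2D and $c\,h^{-1/3}|\ln h|^{-3}$ in 3D. The foundation is rough at the mesh scale: its normals oscillate within a fixed, arbitrarily small angle. If the parameter is updated only polylogarithmically many times, or if the body is a sufficiently thin layer, the lower bound matches, up to logarithmic factors, the iteration count of the constant parameter proposed by Koko.

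**Keywords:** Linear elasticity, unilateral contact, ADMM, adaptive penalty parameter, lower complexity bound.

## 1 Introduction

The alternating direction method of multipliers [9] reduces the frictionless contact problem to a sequence of linear elasticity problems and nodal projections [11]. Its speed depends strongly on a penalty parameter $r$. Koko [12] proposed the constant value $r^*=(\omega_m\omega_M)^{-1/2}$, where $\omega_m$ and $\omega_M$ are the extreme eigenvalues of the compliance matrix of the contact surface. By the theory of splitting methods [13, 7, 8], this choice needs $O(\sqrt\kappa)$ iterations up to a logarithm, with $\kappa=\omega_M/\omega_m=O(1/h)$. The guarantee deteriorates under mesh refinement, although the counts reported in [12] for smooth obstacles hardly depend on $h$.

Many rules adjust the penalty parameter during the iteration, using residual balancing [10], spectral estimates [22] or observed contraction [1]. It is natural to ask whether some rule makes ADMM mesh independent for all contact problems, or at least improves on the order $\sqrt\kappa$.

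The known lower bounds do not answer this question. Those of [16, 8] concern a constant parameter. Zhang and White [23] treat Krylov acceleration with a constant parameter, and Woodworth and Srebro [20] treat general proximal methods. All these works construct an objective function that is difficult for the algorithm. In a contact problem, the body and the mesh impose the stiffness matrix. For the competing active-set method, mesh dependence is studied in [17], where only logarithmic growth is observed on Signorini problems.

We prove that no rule for a scalar penalty parameter is mesh independent in the worst case. The body and its quasi-uniform mesh are arbitrary, and we choose only the foundation and the load. Suppose that the penalty sequence consists of at most $J$ constant phases, each of which normally costs one factorization. Then there is a single problem on which every such sequence needs, up to logarithmic factors,
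$$h^{-1/2}J^{-1/(d-1)}$$
iterations to reach the relative accuracy $h^{1/2}$ in dimension $d$ (Theorem 5.6). With no limit on $J$, the bound is $h^{-1/4}$ in 2D and $h^{-1/3}$ in 3D. For sufficiently thin layers it is $\sqrt\kappa$, so $r^*$ is optimal there among all rules, again up to logarithms.

These results use a foundation that depends on the mesh, with normals that oscillate from node to node within a fixed small angle. For parameters and a stopping time fixed in advance, we also prove a bound that uses only the outward normal of the body. It has the sharp order $h^{-1/2}$ in 3D (Theorem 4.2).

The latter proof adapts the polynomial method of Nisan and Szegedy [15], which also gives the optimality of Grover's search [2]. For adaptive rules we use the fact that slightly oscillating normals suppress sliding, known for fluids as the rugosity effect [6]. The solution reacts abruptly to the oscillation angles, whereas the iterates are close to polynomials of low degree in these angles. A dimension count, in the spirit of Strassen [19] and Smolensky [18], shows that the penalty parameters are too few to make up the difference.

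Section 2 describes the problem and the algorithm, and Section 3 reduces the algorithm to a linear recursion. Parameters chosen in advance are treated in Section 4 and automatic selection in Section 5. Section 6 applies the results to a fixed body and to a thin layer.

## 2 The model problem and ADMM algorithm

A linearly elastic body occupies a bounded polyhedral Lipschitz domain $\Omega\subset\mathbb R^d$, $d=2,3$. It is clamped on a boundary part $\Gamma_D$ of positive measure. It may touch a rigid foundation on a disjoint, relatively open part $\Gamma_C$. We use a simplicial mesh that resolves both parts and has largest element diameter $h\le 1/3$. We set $\Lambda=|\ln h|$.

Let $V_h$ be the space of continuous piecewise linear displacements that vanish on $\Gamma_D$. We write $a(\cdot,\cdot)$ for the elastic bilinear form, $\|\cdot\|_a$ for its norm and $A$ for the stiffness matrix. Let $x_1,\dots,x_m$ be the unclamped nodes of $\overline\Gamma_C$, and let $M$ be their diagonal (lumped) mass matrix. On $\mathbb R^m$ we use $(p,q)=p^\top Mq$ and its norm $\|\cdot\|$. We assume the following.

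- **(H1)** The mesh is shape regular and quasi-uniform, and $m\le Ch^{1-d}$.
- **(H2)** For $v\in V_h$, $\ c\|v\|_{H^1(\Omega)}\le\|v\|_a\le C\|\nabla v\|_{L^2(\Omega)}$ and $\|v\|_{L^2(\Gamma_C)}\le C\|v\|_a$.
- **(H3)** With $\Sigma=(0,1)^{d-1}$ and some $0<L\le1$, we have $\Sigma\times(0,L)\subset\Omega$ and $\Sigma\times\{0\}\subset\Gamma_C$.

For a fixed body, (H2) follows from the Korn and trace inequalities, and (H3) holds after a rigid motion and a scaling. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $d$ and the constants in (H1)–(H2). We identify $\Sigma$ with $\Sigma\times\{0\}$, denote its outward normal by $\nu$, and fix a unit tangent vector $\tau$.

A *foundation* is given by a unit contact normal $\mathbf n_j$ and a gap $g_j$ at each node $x_j$. In [12], $\mathbf n_j$ is the outward normal of $\Omega$. Linearizing the distance from a node to a rigid surface gives the normal of that surface instead [21], so we treat the $\mathbf n_j$ as data. With $(Nv)_j=v(x_j)\cdot\mathbf n_j$, the discrete contact problem is
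$$Au+N^\top M\lambda=f,\qquad Nu\le g,\qquad\lambda\ge0,\qquad(\lambda,Nu-g)=0.\tag{2.1}$$
Algorithm 1 is the discrete algorithm of [12] with a variable penalty parameter. A *phase* is a maximal run of consecutive iterations with the same parameter.

---
**Algorithm 1** ADMM with variable penalty parameter

**Initialization.** $p^0$ and $\lambda^0$ are given.

**Iteration $k\ge0$.** Choose $r_k>0$.

**Step 1** Solve $(A+r_kN^\top MN)u^{k+1}=f+N^\top M(r_kp^k-\lambda^k)$.

**Step 2** Set $p^{k+1}=\min(g,\,Nu^{k+1}+\lambda^k/r_k)$.

**Step 3** Set $\lambda^{k+1}=\lambda^k+r_k(Nu^{k+1}-p^{k+1})$.

---

We start the algorithm as in incremental loading. In a *load step*, $(u^0,\lambda^0)$ solves (2.1) for a load $f^0\ne f$, and $p^0=Nu^0$. The relative error is
$$\varepsilon_k=\frac{\|u^k-u\|_a}{\|A^{-1}(f-f^0)\|_a}.$$

Let $N^*=A^{-1}N^\top M$ be the adjoint of $N$, and let $W=NN^*$ be the compliance matrix. Its extreme eigenvalues are the numbers $\omega_m$ and $\omega_M$ of the introduction. For every foundation,
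$$ch\le\omega_m\le\omega_M\le C.\tag{2.2}$$
The upper bound follows from (H2). For the lower bound, take $v\in V_h$ equal to $p_j\mathbf n_j$ at $x_j$ and to zero at the other nodes. Then $Nv=p$ and $\|v\|_a\le Ch^{-1/2}\|p\|$. Hence $\|p\|^2=a(N^*p,v)\le Ch^{-1/2}\|N^*p\|_a\|p\|$.

A *patch* is an open $(d-1)$-dimensional cube $\sigma\subset\Sigma$ with side between $8h$ and $16h$. It contains at least three nodes. Any cube in $\Sigma$ of side at least $8h$ can be divided into patches. For a family of disjoint patches,
$$h^{d-1}\sum_\sigma(\operatorname{osc}_\sigma v)^2\le Ch\|v\|_a^2,\qquad v\in V_h,\tag{2.3}$$
where $\operatorname{osc}_\sigma v=\sup_{x,x'\in\sigma}|v(x)-v(x')|$. Indeed, $\operatorname{osc}_\sigma v\le Ch^{1-d/2}\max_T\|\nabla v\|_{L^2(T)}$, the maximum being over the elements that meet $\sigma$, and each element meets a bounded number of patches.

## 3 The algorithm with a fixed contact set

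Fix the normals, a set $\mathcal C$ of contact nodes and $e\in V_h$. Let $Q$ be the diagonal matrix with entries $1$ on $\mathcal C$ and $0$ elsewhere, and let $P=I-Q$. Let $\Pi$ be the $a$-orthogonal projection onto $\ker QN$. For $\delta>0$ consider the data
$$g=hP\mathbf 1,\qquad u^0=0,\qquad\lambda^0=Q\mathbf 1,\qquad f^0=N^\top M\lambda^0,\qquad f=f^0+\delta Ae.\tag{3.1}$$
They form a load step when $e\ne0$. Set $G(r)=(I+rW)^{-1}$. For small $\delta$, Algorithm 1 reduces to Algorithm 2.

---
**Algorithm 2** ADMM with a fixed contact set

**Initialization.** $q^0=\mu^0=0$.

**Iteration $k\ge0$.** Choose $r_k>0$ and compute
$$w^k=G(r_k)(Ne-q^k-W\mu^k),\qquad v^{k+1}=e-N^*(\mu^k+r_kw^k),$$
$$q^{k+1}=q^k+Pw^k,\qquad\mu^{k+1}=\mu^k+r_kQw^k.$$

---

**Proposition 3.1** *For every $K$ there is $\delta>0$, independent of the penalty parameters, such that for the data (3.1) we have $u=\delta\Pi e$ and*
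$$(u^k,p^k,\lambda^k)=(\delta v^k,\ \delta q^k,\ \lambda^0+\delta\mu^k),\qquad1\le k\le K.$$
*In particular, $\varepsilon_k=\|v^k-\Pi e\|_a/\|e\|_a$ if $e\neq0$.*

PROOF. We have $\Pi e=e-N^*\mu$ for some $\mu=Q\mu$. So $(\delta\Pi e,\lambda^0+\delta\mu)$ solves (2.1) for small $\delta$.

By (2.2), $(1+r)\|G(r)\|\le C/h$ for all $r>0$. Hence $q^k$ and $\mu^k$, $k\le K$, are bounded independently of the penalty parameters. Choose $\delta$ so small that $\delta|q_j^k|<h$ and $\delta|\mu_j^k|<1$ always hold.

We argue by induction, noting that $Qq^k=P\mu^k=0$. The definitions give $Nv^{k+1}=q^k+w^k$, so
$$(I+r_kN^*N)v^{k+1}=e+N^*(r_kq^k-\mu^k).$$
This is Step 1 with $u^{k+1}=\delta v^{k+1}$. Outside $\mathcal C$, the second argument of the minimum in Step 2 is $\delta q_j^{k+1}<g_j$. On $\mathcal C$ it is $(1+\delta\mu_j^{k+1})/r_k>0=g_j$. Steps 2 and 3 therefore give the stated values. □

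The formulas of Algorithm 2 also give $Ne-q^{k+1}-W\mu^{k+1}=(Q+r_kWP)w^k$. Within a phase with parameter $r$, we deduce that
$$w^{k+1}=T(r)w^k,\qquad T(r)=P+G(r)(Q-P)=\tfrac12I+\tfrac12(I-2G(r))(P-Q).\tag{3.2}$$
Since $0\le G(r)\le I$, we have $\|T(r)\|\le1$.

## 4 Penalty parameters chosen in advance

### 4.1 The constant parameter

The following estimate is our benchmark. Its contraction factor is known [8], and we include the short proof for our error measure.

**Proposition 4.1** *With $r_k=r^*$, for every foundation and every load step,*
$$\sum_{i>k}\varepsilon_i^2\le\sqrt\kappa\,(1+\kappa^{-1/2})^{-2k},\qquad k\ge0.$$

PROOF. Write $r=r^*$, $G=G(r)$ and $z_\pm^k=r(p^k-Nu)\pm(\lambda^k-\lambda)$. The pairs $(p^k,\lambda^k)$ and $(Nu,\lambda)$ satisfy the complementarity conditions. Hence $(p^k-Nu,\lambda^k-\lambda)\ge0$, and $\|z_-^k\|\le\|z_+^k\|$. Steps 1 and 3 give
$$u^{k+1}-u=N^*Gz_-^k,\qquad z_+^{k+1}=\tfrac12z_+^k+\tfrac12(I-2G)z_-^k.$$
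As $\|I-2G\|=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, we get $\|z_+^{k+1}\|\le(1+\kappa^{-1/2})^{-1}\|z_+^k\|$. Moreover,
$$\|(I-2G)z_-^k\|^2=\|z_-^k\|^2-4r\|u^{k+1}-u\|_a^2.$$
By convexity, $2r\|u^{k+1}-u\|_a^2\le\|z_+^k\|^2-\|z_+^{k+1}\|^2$. It remains to sum and to observe that
$$\frac{\|z_+^0\|^2}{2r}\le\sqrt\kappa\big(\|u^0-u\|_a^2+\|N^*(\lambda^0-\lambda)\|_a^2\big)\le\sqrt\kappa\,\|A^{-1}(f-f^0)\|_a^2.$$
The last inequality holds because the two vectors have sum $A^{-1}(f^0-f)$ and a nonnegative inner product. □

Thus $\varepsilon_k\le\sqrt h$ after $C\sqrt\kappa\,\Lambda$ iterations. The mean of the first $K$ iterates has relative error at most $1/4$ as soon as $K\ge16\sqrt\kappa$.

### 4.2 Arbitrary prescribed parameters

**Theorem 4.2 (prescribed parameters)** *Let $\Omega$ be fixed and $h$ small. Fix the normals, with $\mathbf n_j=\nu$ on $\Sigma$. Let $r_0,\dots,r_{K-1}>0$ and real numbers $\beta_1,\dots,\beta_K$ of sum one be given. Assume that $\sum_k\beta_ku^k$ has relative error at most $1/4$ for every gap vector and every load step. Then, with $c$ depending also on $\Omega$,*
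$$K\ge c\,h^{-1/2}\quad(d=3),\qquad K\ge c\,(h\Lambda)^{-1/2}\quad(d=2).$$

PROOF. Divide $\Sigma$ into patches and choose a node $x_\sigma$ in each. Given $\xi_\sigma\in\{0,1\}$, let $\mathcal C=\{x_\sigma:\xi_\sigma=1\}$. Define $e$ by $a(e,v)=\int_\Sigma v\cdot\nu$. Testing with the interpolant of a fixed bump gives $\|e\|_a\ge c$. Set
$$\varphi(\xi)=\frac{a(\Pi e,e)}{\|e\|_a^2}=\frac{\|\Pi e\|_a^2}{\|e\|_a^2}\in[0,1],\qquad\varphi(0)=1.$$

Let the $\xi_\sigma$ be independent and equal to $1$ with probability $s>0$. For $v\in\ker QN$,
$$a(e,v)=\sum_\sigma\int_\sigma(v-v(x_\sigma))\cdot\nu+\sum_\sigma(1-\xi_\sigma/s)\,|\sigma|\,v(x_\sigma)\cdot\nu.$$
By (2.3), the first sum is at most $C\sqrt h\|v\|_a$. The inverse and discrete Sobolev inequalities [5] give $\|v\|_{L^\infty}^2\le C\chi\|v\|_a^2$, with $\chi=1/h$ for $d=3$ and $\chi=\Lambda$ for $d=2$. The second sum consists of independent centered functionals on $V_h$. Its squared dual norm therefore has expectation at most $Ch^{d-1}\chi/s$. We obtain
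$$\mathbb E_s\varphi\le Ch+Ch^{d-1}\chi/s.$$
For small $h$, this is at most $1/4$ at $s_0=C'h^{d-1}\chi\le1$.

In Algorithm 2, $\bar v=\sum_k\beta_kv^k$ is a polynomial of degree at most $K$ in $\xi$. So $\Phi(s)=\mathbb E_s\,a(\bar v,e)/\|e\|_a^2$ is a polynomial of degree at most $K$ in $s$. By the assumption and Proposition 3.1, $|\Phi(s)-\mathbb E_s\varphi|\le1/4$. Hence
$$|\Phi-\tfrac12|\le\tfrac34\ \text{ on }[0,1],\qquad\Phi(0)\ge\tfrac34,\qquad\Phi(s_0)\le\tfrac12.$$
Markov's inequality [4] on $[0,1]$ gives $\max|\Phi'|\le2K^2\max|\Phi-\frac12|$. Therefore $K^2\ge1/(6s_0)$. □

## 5 Automatic penalty parameter selection

In Theorem 4.2 the difficult problem depends on the parameters. To cover automatic rules, we need one problem that is difficult for all parameters at once. We fix an angle $\eta\in(0,1]$, on which the constants may now depend.

### 5.1 A family of foundations

Let $\Sigma_1,\dots,\Sigma_n\subset\Sigma$ be disjoint open cubes, called *cells*, of side $\ell$. We require $C_1h\le\ell\le L$, where $C_1\ge8$ is a large constant. No constant below depends on $n$ or $\ell$.

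Divide each cell into patches, and choose three distinct nodes $x_\sigma^0,x_\sigma^1,x_\sigma^2$ in each patch. Write $\mathbf n(\phi)=\nu\cos\phi+\tau\sin\phi$. Given $\alpha=(\alpha_1,\dots,\alpha_n)$ and $\sigma\subset\Sigma_j$, we take the normals
$$\nu\ \text{ at }x_\sigma^0,\qquad\mathbf n(\alpha_j)\ \text{ at }x_\sigma^1,\qquad\mathbf n(\eta)\ \text{ at }x_\sigma^2.\tag{5.1}$$
All other nodes keep a fixed outward normal. The contact set $\mathcal C$ consists of the nodes $x_\sigma^0$ and $x_\sigma^1$. The nodes $x_\sigma^2$ are not in contact, but they make the penalty term act on tangential displacements for every $\alpha$. We write $N_\alpha$, $W_\alpha$, $G_\alpha$, $T_\alpha$, $\Pi_\alpha$ for the corresponding operators, and $|\alpha|=\max_j|\alpha_j|$.

The first lemma says that cell $j$ slides when $\alpha_j=0$ and is almost locked when $|\alpha_j|\gg\sqrt{h/\ell}$.

**Lemma 5.1** *There are $e_1,\dots,e_n\in V_h$ and a constant $c_0\in(0,1]$ with the following properties. For $\mathbf s\in\mathbb R^n$, the vector $e(\mathbf s)=\sum_js_je_j$ satisfies $\|e(\mathbf s)\|_a^2\le\sum_js_j^2$. For $\alpha\in[-1,1]^n$, the symmetric matrix $Z_{ij}(\alpha)=a(\Pi_\alpha e_i,e_j)$ satisfies $0\le Z\le I$ and*
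$$Z_{jj}\ge c_0\ \text{ if }\alpha_j=0,\qquad Z_{jj}\le\frac{Ch}{\ell\alpha_j^2}\ \text{ if }\alpha_j\ne0.\tag{5.2}$$

PROOF. Fix a smooth function $\psi$ with compact support in $(0,1)^{d-1}\times(-1,1)$, such that $\psi(\cdot,0)$ is nonzero and has mean zero. Let $\psi_j$ be its rescaled copy on $\Sigma_j\times[0,\ell)$, extended by zero to $\overline\Omega$. Define
$$a(e_j,v)=c\,\ell^{-d/2}\int_{\Sigma_j}\psi_j\,v\cdot\tau.$$
By the trace and Poincaré inequalities, the integral is at most $C\ell^{d/2}\|\nabla v\|_{L^2(\Sigma_j\times(0,\ell))}$. For a suitable $c$ we thus have $\sum_ja(e_j,v)^2\le\|v\|_a^2$. Duality gives the bound on $e(\mathbf s)$, and then $0\le Z\le I$.

The number $Z_{jj}^{1/2}$ is the supremum of $a(e_j,v)/\|v\|_a$ over $\ker QN_\alpha$. If $\alpha_j=0$, the interpolant $v$ of $\psi_j\tau$ belongs to this kernel. For $C_1$ large it satisfies $\|v\|_a\le C\ell^{d/2-1}$ and $a(e_j,v)\ge c\,\ell^{d/2-1}$. This proves the first part of (5.2).

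Now let $\alpha_j\ne0$, $v\in\ker QN_\alpha$ and $\sigma\subset\Sigma_j$. The two constraints in $\sigma$ give
$$|\sin\alpha_j|\,|v(x_\sigma^1)\cdot\tau|\le|v(x_\sigma^1)\cdot\nu|\le\operatorname{osc}_\sigma v.$$
So $|v\cdot\tau|\le C|\alpha_j|^{-1}\operatorname{osc}_\sigma v$ on $\sigma$. By (2.3), $\|v\cdot\tau\|_{L^2(\Sigma_j)}\le C|\alpha_j|^{-1}\sqrt h\|v\|_a$. The Cauchy–Schwarz inequality gives the second part. □

### 5.2 Dependence of the iterates on the foundation

We now allow complex $\alpha$. Norms are extended in the Hermitian way. The star denotes the transpose for the bilinear extensions of the inner products, which preserves operator norms. Then $W_\alpha=N_\alpha N_\alpha^*$ is an entire function of $\alpha$.

**Lemma 5.2** *There is a constant $\alpha_0\in(0,\eta]$ such that, for all complex $\alpha$ with $|\alpha|\le\alpha_0$ and all $r>0$, the matrix $G_\alpha(r)$ exists and*
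$$(1+r)\|G_\alpha(r)\|\le C/h,\qquad\|T_\alpha(r)\|\le1+C|\alpha|.$$

PROOF. Let $\Delta=N_\alpha-N_0$ and $|\alpha|\le1$. The vector $\Delta v$ vanishes except at the nodes $x_\sigma^1$, where it is bounded by $C|\alpha|(|v\cdot\nu|+|v\cdot\tau|)$. We have
$$\sin\eta\,|v(x_\sigma^1)\cdot\tau|\le|v(x_\sigma^2)\cdot\mathbf n(\eta)|+|v(x_\sigma^1)\cdot\nu|+\operatorname{osc}_\sigma v.$$
The first two terms on the right are moduli of components of $N_0v$. By (2.3),
$$\|\Delta v\|\le C|\alpha|\big(\|N_0v\|+\sqrt h\,\|v\|_a\big).\tag{5.3}$$
Set
$$U=I+\Delta N_0^*W_0^{-1},\qquad E=\Delta(I-N_0^*W_0^{-1}N_0).$$
By (2.2), $\|N_0^*W_0^{-1}\|\le Ch^{-1/2}$, so (5.3) gives $\|U-I\|\le C|\alpha|$. The second factor of $E$ is the orthogonal projection onto $\ker N_0$. Hence $\|E\|\le C|\alpha|\sqrt h$ and $EN_0^*=0$.

Since $N_\alpha=UN_0+E$, we have $W_\alpha=UW_0U^*+EE^*$. For small $|\alpha|$ it follows that
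$$I+rW_\alpha=U(I+rW_0+S)U^*,\qquad S=U^{-1}(I+rEE^*)(U^*)^{-1}-I.$$
Here $\|S\|\le C|\alpha|(1+rh)$, while $\|(I+rW_0)^{-1}\|\le C/(1+rh)$. For small $\alpha_0$, the Neumann series gives $\|G_\alpha(r)\|\le C/(1+rh)$. This proves the first estimate.

The Schwarz lemma on complex lines through the origin then gives $\|G_\alpha(r)-G_0(r)\|\le C|\alpha|$. The second estimate follows from (3.2) and $\|T_0(r)\|\le1$. □

Let $1\le J\le K\le1/h$. A *schedule* $\theta$ consists of integers $k_1,\dots,k_J\ge0$ with $1\le\sum_lk_l\le K$, and of numbers $\hat r_1,\dots,\hat r_J>0$. It prescribes $k_1$ iterations with $\hat r_1$, then $k_2$ with $\hat r_2$, and so on. Let $\mathcal S$ be the set of schedules, and let $v(\alpha,\theta,e)$ be the last iterate of Algorithm 2.

Let $\mathcal R_i$ be the space of real functions on $\mathcal S$ which, for each choice of $k_1,\dots,k_J$, have the form
$$\frac{\text{polynomial of degree at most }im\text{ in each }\hat r_l}{\prod_{l=1}^J\det(I+\hat r_lW_0)^i}.$$
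Then
$$\mathcal R_i\subset\mathcal R_{i+1},\qquad\mathcal R_i\mathcal R_{i'}\subset\mathcal R_{i+i'},\qquad\dim\mathcal R_i\le\big((K+1)(im+1)\big)^J.\tag{5.4}$$
We rescale the angles by
$$\alpha(y)=\frac{\alpha_0J}{2K}\,y,\qquad y\in[-1,1]^n.\tag{5.5}$$

**Lemma 5.3** *There is an integer $1\le D_0\le CJ\Lambda$, independent of $n$ and $\ell$, such that the Taylor polynomial $\hat v(y,\theta,e)$ of total degree $D_0$ of $y\mapsto v(\alpha(y),\theta,e)$ at the origin satisfies*
$$\|\hat v(y,\theta,e)-v(\alpha(y),\theta,e)\|_a\le h\|e\|_a,\qquad y\in[-1,1]^n,\ \theta\in\mathcal S.$$
*As functions of $\theta$, the components of its coefficients belong to $\mathcal R_{K+D_0}$.*

PROOF. For complex $\alpha$ with $|\alpha|\le\alpha_0J/K$, the formulas of Algorithm 2 define holomorphic functions, and (3.2) remains valid. Consider a run of iterations with constant parameter $r$ that starts at index $k$. By Lemma 5.2, within this run,
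$$(1+r)\|w^{k+i}\|\le Ch^{-1}\exp(C|\alpha|i)\big(\|e\|_a+\|q^k\|+\|\mu^k\|\big).$$
A run of length $k_l$ therefore multiplies $\|e\|_a+\|q\|+\|\mu\|$ by at most $CKh^{-1}\exp(C|\alpha|k_l)$. Hence
$$\|v(\alpha,\theta,e)\|_a\le(CK/h)^J\exp(C|\alpha|K)\|e\|_a\le h^{-CJ}\|e\|_a.$$
Apply Cauchy's estimates to $\zeta\mapsto v(\zeta\alpha(y),\theta,e)$ on $|\zeta|\le2$. The Taylor remainder at $\zeta=1$ is at most $2^{-D_0}h^{-CJ}\|e\|_a$, which gives the first claim.

The vector $v$ is a sum of products. Each product has at most $K$ factors of the form $G_\alpha(\hat r_l)$ or $\hat r_lG_\alpha(\hat r_l)$, and its other factors do not depend on the penalty parameters. Near $\alpha=0$,
$$G_\alpha(r)=\sum_{i\ge0}\big(-rG_0(r)(W_\alpha-W_0)\big)^iG_0(r),$$
and the term of index $i$ vanishes to order $i$. So a Taylor coefficient of degree at most $D_0$ is a sum of products with at most $K+D_0$ factors $G_0(\hat r_l)$ or $\hat r_lG_0(\hat r_l)$. By Cramer's rule, the entries of these factors belong to $\mathcal R_1$. We conclude with (5.4). □

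### 5.3 Two counting lemmas

The next lemma shows that polynomials of low degree with few adjustable parameters cannot detect which of many variables vanish.

**Lemma 5.4** *Let $t,D\ge1$ be integers, and set*
$$n=40tD,\qquad b=\lceil3D\ln(2n)\rceil,\qquad Y=\{z\in\mathbb R:\ 1/(4b)\le|z|\le1\}.$$
*Let $F_1,\dots,F_n$ be polynomials in $y\in\mathbb R^n$ of total degree at most $D$, whose coefficients are real functions on a set $\Theta$. Assume that the coefficients of all products of $t$ distinct $F_j$ lie in one linear space of dimension at most $2^t$. Then there is $y\in(Y\cup\{0\})^n$ such that no $\vartheta\in\Theta$ satisfies*
$$|F_j(y,\vartheta)-\mathbf 1_{\{y_j=0\}}|\le n^{-2},\qquad j=1,\dots,n.\tag{5.6}$$

PROOF. We first find an algebraic relation between the $F_j$ that holds for all $\vartheta$. Put $H=nD$ and $n'=n-t\ge n/2$. For $\mathcal I\subset\{1,\dots,n\}$ with $|\mathcal I|=t$, let $\mathcal P_{\mathcal I}$ be the space of real polynomials in the variables $y_j$, $j\notin\mathcal I$, of total degree at most $H$ and of degree less than $b$ in each variable.

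There are $\binom{n'+H}{n'}$ monomials of total degree at most $H$ in $n'$ variables. The fraction in which a given variable has exponent at least $b$ is zero if $b>H$. Otherwise it equals
$$\prod_{i=1}^{n'}\Big(1-\frac b{H+i}\Big)\le\exp\Big(-\frac b{3D}\Big)\le\frac1{2n}.$$
Consequently,
$$\sum_{\mathcal I}\dim\mathcal P_{\mathcal I}\ge\frac12\binom nt\binom{n'+H}{n'}\ge(20D)^t\binom{n'+H}{n'}.$$

The linear map $(\phi_{\mathcal I})\mapsto\sum_{\mathcal I}\phi_{\mathcal I}\prod_{j\in\mathcal I}F_j$ takes values in a space of dimension at most
$$2^t\binom{n+H+tD}{n}\le2^t\Big(1+\frac{tD}H\Big)^n\Big(1+\frac H{n'}\Big)^t\binom{n'+H}{n'}\le(18D)^t\binom{n'+H}{n'}.$$
Here we used $(1+t/n)^n\le3^t$ and $1+H/n'\le3D$. The map thus has a nontrivial kernel. There are $\phi_{\mathcal I}\in\mathcal P_{\mathcal I}$, not all zero, such that
$$\sum_{\mathcal I}\phi_{\mathcal I}(y)\prod_{j\in\mathcal I}F_j(y,\vartheta)=0\qquad\text{for all }y\text{ and }\vartheta.\tag{5.7}$$

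Next, let $\phi$ be a polynomial of degree less than $b$ in one variable. Bernstein's inequality [4] gives $|\phi'|\le2b\max_{[-1,1]}|\phi|$ on $[-\frac12,\frac12]$. Hence $\max_{[-1,1]}|\phi|\le\max_Y|\phi|+\frac12\max_{[-1,1]}|\phi|$, and in particular
$$|\phi(0)|\le2\max_Y|\phi|.\tag{5.8}$$

Normalize (5.7) so that $\max_{\mathcal I}\max_{Y^{n'}}|\phi_{\mathcal I}|=1$. Choose a set $\mathcal I$ and coordinates $y_j\in Y$, $j\notin\mathcal I$, at which the maximum is attained. Set $y_j=0$ for $j\in\mathcal I$.

Suppose that (5.6) holds at this $y$ for some $\vartheta$. The term of index $\mathcal I$ in (5.7) then has modulus at least $(1-n^{-2})^t$. There are at most $(tn)^i$ sets $\mathcal I'$ with $|\mathcal I'\setminus\mathcal I|=i$. For such a set, exactly $i$ of the variables of $\phi_{\mathcal I'}$ vanish at $y$, so $|\phi_{\mathcal I'}(y)|\le2^i$ by (5.8). The corresponding product of the $F_j$ has modulus at most $(1+n^{-2})^tn^{-2i}$. Therefore
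$$(1-n^{-2})^t\le(1+n^{-2})^t\sum_{i\ge1}(2t/n)^i\le\tfrac1{19}(1+n^{-2})^t.$$
This is impossible, since $t/n^2\le1/1600$. □

An automatic rule may use different parameters for different loads. We must therefore recover the diagonal of $Z$ from a small number of loads. We use the diagonal estimator of [3], together with Newman's reduction to a short list [14].

**Lemma 5.5** *For $n\ge2$ there are $R\le C\ln n$ and a list $\mathcal L$ of at most $Cn^3$ tuples $(\mathbf s^1,\dots,\mathbf s^R)$ of vectors in $\{-1,1\}^n$ with the following property. For every symmetric matrix $0\le Z\le I$, some tuple of $\mathcal L$ satisfies*
$$\Big|Z_{jj}-\frac1R\sum_{i=1}^Rs_j^i(Z\mathbf s^i)_j\Big|\le\frac{c_0}8,\qquad j=1,\dots,n.\tag{5.9}$$

PROOF. Fix $Z$ and draw the signs independently and uniformly. The left-hand side is the modulus of $R^{-1}\sum_i\sum_{l\ne j}Z_{jl}s_j^is_l^i$. For fixed $j$, the products $s_j^is_l^i$ are independent signs, and $\sum_lZ_{jl}^2\le1$. By Hoeffding's inequality, the modulus exceeds $c_0/16$ with probability at most $2\exp(-Rc_0^2/512)$. Choose $R$ so that this is at most $1/(2n)$. A random tuple then achieves the accuracy $c_0/16$ for all $j$ with probability at least $1/2$.

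The set of admissible matrices contains a net of entrywise accuracy $c_0/(16n)$ with at most $(Cn)^{n^2}$ elements. By a union bound, with positive probability, a list of $Cn^3$ independent tuples contains a successful tuple for every element of the net. Passing from the net to an arbitrary $Z$ adds at most $c_0/16$ to the error. □

### 5.4 The lower bound

We can now prove the main result.

**Theorem 5.6 (arbitrary parameter selection)** *Assume (H1)–(H3) and fix $\eta\in(0,1]$. There is $c_*>0$, independent of $h$ and $L$, with the following property. Let $h\le c_*$, and let the integers $1\le J\le K$ satisfy*
$$K\Lambda^3\le c_*h^{-1/2}\min\big\{L^{1/2},\ (J\Lambda^2)^{-1/(d-1)}\big\}.\tag{5.10}$$
*Then there are a foundation, with gaps in $\{0,h\}$ and normals within the angle $\eta$ of the outward normals, and a load step, such that Algorithm 1 satisfies*
$$\varepsilon_k>\sqrt h,\qquad k=1,\dots,K,$$
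*for every sequence $r_0,\dots,r_{K-1}>0$ with at most $J$ phases.*

PROOF. *Step 1: choice of the cells.* There is a polynomial $\pi$ of degree $D_1\le C\Lambda$ such that
$$|\pi|\le h^2\ \text{ on }[-1,c_0/2],\qquad|\pi-1|\le h^2\ \text{ on }[3c_0/4,2].\tag{5.11}$$
To obtain it, take a fixed polynomial that maps these intervals into $[0,\frac14]$ and $[\frac34,1]$, respectively. Compose it with $z\mapsto\sum_{i>l/2}\binom liz^i(1-z)^{l-i}$, where $l=\lceil16\Lambda\rceil$, and apply Hoeffding's inequality.

Let $D_0$ be as in Lemma 5.3, and set
$$D=D_0D_1,\qquad t=\lceil C_2J\Lambda^2\rceil,\qquad n=40tD,\qquad\ell=\min\{L,\tfrac12n^{-1/(d-1)}\}.$$
The constant $C_2$ is fixed in Step 2, and $c_*$ is chosen afterwards. The face $\Sigma$ contains $n$ disjoint cells of side $\ell$. Since $n\le CJ^2\Lambda^4$, $J\le K$ and $L\le1$, condition (5.10) gives
$$nh\le Cc_*^2,\qquad h/\ell\le Cc_*^2(K\Lambda^3)^{-2}.\tag{5.12}$$
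For small $c_*$ we thus have $K\le1/h$, $n\le1/h$ and $\ell\ge C_1h$, so the preceding lemmas apply.

Take $b$ and $Y$ as in Lemma 5.4. Then $b\le CJ\Lambda^3$. If $y_j\in Y$, (5.5) gives $|\alpha_j(y)|\ge c/(K\Lambda^3)$. By (5.2) and (5.12), for small $c_*$,
$$Z_{jj}(\alpha(y))\ge c_0\ \text{ if }y_j=0,\qquad Z_{jj}(\alpha(y))\le c_0/4\ \text{ if }y_j\in Y.\tag{5.13}$$

*Step 2: the polynomials.* Take $R$ and $\mathcal L$ from Lemma 5.5, and let $\Theta=\mathcal L\times\mathcal S^R$. For $\vartheta=(\mathbf s^1,\dots,\mathbf s^R;\theta_1,\dots,\theta_R)\in\Theta$, define
$$X_j(y,\vartheta)=\frac1R\sum_{i=1}^Rs_j^i\,a\big(\hat v(y,\theta_i,e(\mathbf s^i)),e_j\big),\qquad F_j=\pi(X_j).$$
Each $F_j$ has degree at most $D$ in $y$.

Fix a tuple of $\mathcal L$. By Lemma 5.3 and (5.4), the coefficients of a product of $t$ of the $F_j$ belong to the tensor product of $R$ copies of $\mathcal R_{tD_1(K+D_0)}$. As functions on $\Theta$, they therefore lie in a space of dimension at most
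$$Cn^3\Big((K+1)\big(tD_1(K+D_0)m+1\big)\Big)^{JR}\le\exp(C_3J\Lambda^2).$$
This estimate uses only $tD_0D_1\le n\le1/h$, $K\le1/h$, $m\le Ch^{-2}$ and $R\le C\Lambda$. So $C_3$ does not depend on $C_2$. With $C_2=2C_3$, the dimension is at most $2^t$.

*Step 3: the foundation and the load.* Let $y$ be the point given by Lemma 5.4, and let $\alpha=\alpha(y)$. Since $|\alpha|\le\eta$, the normals (5.1) are as stated. Choose a tuple of $\mathcal L$ that satisfies (5.9) for $Z=Z(\alpha)$.

Suppose that for each $i$ there is a schedule $\theta_i\in\mathcal S$ with
$$\|v(\alpha,\theta_i,e(\mathbf s^i))-\Pi_\alpha e(\mathbf s^i)\|_a\le\sqrt h\,\|e(\mathbf s^i)\|_a.\tag{5.14}$$
We have $\|e(\mathbf s^i)\|_a\le\sqrt n$, $\|e_j\|_a\le1$ and $a(\Pi_\alpha e(\mathbf s^i),e_j)=(Z\mathbf s^i)_j$. For the corresponding $\vartheta$, Lemma 5.3, (5.9) and (5.12) give
$$|X_j(y,\vartheta)-Z_{jj}|\le c_0/8+(\sqrt h+h)\sqrt n\le c_0/4.$$
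By (5.13) and (5.11), $|F_j(y,\vartheta)-\mathbf 1_{\{y_j=0\}}|\le h^2\le n^{-2}$ for all $j$. This contradicts the choice of $y$.

Hence there is an $i$ for which (5.14) fails for every schedule. In particular, $e=e(\mathbf s^i)\ne0$. Every nonempty initial segment of a sequence with at most $J$ phases is described by a schedule. Proposition 3.1 now provides the required load step. □

### 5.5 Relaxation and extrapolation

The argument also covers the usual accelerations. In the *accelerated algorithm*, the pair $(p^k,\lambda^k)$ is replaced in Steps 1–3 by
$$(\hat p^k,\hat\lambda^k)=\sum_{i=0}^k\beta_{k,i}(p^i,\lambda^i),\qquad\sum_{i=0}^k\beta_{k,i}=1,$$
and $Nu^{k+1}$ is replaced in Steps 2–3 by $\gamma_kNu^{k+1}+(1-\gamma_k)\hat p^k$. We assume $|\beta_{k,i}|,|\gamma_k|\le h^{-B}$ for a fixed $B>0$. Under this bound, the algorithm includes over-relaxation, inertial steps and Anderson-type extrapolation with unlimited memory.

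**Theorem 5.7 (accelerated algorithm)** *The conclusion of Theorem 5.6 holds for the accelerated algorithm, simultaneously for all $r_k>0$ and all admissible $\beta_{k,i}$ and $\gamma_k$, if (5.10) is replaced by*
$$K\Lambda^3\le c_*h^{-1/2}\min\big\{L^{1/2},\ (K^{3/2}\Lambda^2)^{-1/(d-1)}\big\}.\tag{5.15}$$
*Here $c_*$ depends also on $B$, and the number of phases is unrestricted.*

PROOF. Take $J=K$. In Algorithm 2, replace $(q^k,\mu^k)$ by $(\hat q^k,\hat\mu^k)=\sum_i\beta_{k,i}(q^i,\mu^i)$, and use the updates
$$q^{k+1}=\hat q^k+\gamma_kPw^k,\qquad\mu^{k+1}=\hat\mu^k+\gamma_kr_kQw^k.$$
Each iteration multiplies $\|e\|_a+\max_{i\le k}(\|q^i\|+\|\mu^i\|)$ by at most $h^{-C}$, for all complex $|\alpha|\le\alpha_0$. So Proposition 3.1 and the approximation in Lemma 5.3 remain valid, uniformly in all parameters, with $D_0\le CK\Lambda$.

The Taylor coefficients depend on the penalty parameters as before. They are polynomials of degree at most one in each of the at most $2K^2$ new parameters. The dimension in Step 2 is therefore multiplied by at most $(tD_1+1)^{2K^2R}\le\exp(CK^2\Lambda^2)$.

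We now take $t=\lceil C_2K^2\Lambda^2\rceil$, so that $n\le CK^3\Lambda^4$. Since $d\le3$, condition (5.15) implies (5.12). We still have $b\le CK\Lambda^3$, and the rest of the proof is unchanged. □

## 6 Examples

For $J=K$, conditions (5.10) and (5.15) follow, respectively, from
$$K\Lambda^3\le c\min\big\{\sqrt{L/h},\ h^{-\frac{d-1}{2d}}\big\},\qquad K\Lambda^3\le c\min\big\{\sqrt{L/h},\ h^{-\frac{d-1}{2d+1}}\big\}.\tag{6.1}$$
In this section $h$ is small and the foundations are those of Theorem 5.6. The *iteration count* is the first $k\ge1$ with $\varepsilon_k\le\sqrt h$.

### 6.1 Example 1: a fixed body

Here $L$ is a constant. Theorem 5.6, applied with $\min(J,K)$ phases, Theorem 5.7 and (6.1) give the following bounds.

**Corollary 6.1** *Let $\Omega$ and $\eta$ be fixed. In each case below, there are a foundation and a load step for which every choice of the parameters has an iteration count of at least*

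*(i) $c\,h^{-1/2}J^{-1/(d-1)}\Lambda^{-5}$, for Algorithm 1 with at most $J$ phases;*

*(ii) $c\,h^{-(d-1)/(2d)}\Lambda^{-3}$, for Algorithm 1 without restriction;*

*(iii) $c\,h^{-(d-1)/(2d+1)}\Lambda^{-3}$, for the accelerated algorithm.*

*The constant depends on $\Omega$, $\eta$, the constants in (H1)–(H2) and, in (iii), on $B$.*

By (i), improving on the order $h^{-1/2}$ by a power of $h$ requires a number of penalty updates that is itself a power of $1/h$. Table 1 collects the exponents.

| Parameter selection | Bound | $d=2$ | $d=3$ |
|---|---|---|---|
| Constant $r^*$ | upper | 1/2 | 1/2 |
| Arbitrary, polylogarithmically many phases | lower | 1/2 | 1/2 |
| Arbitrary | lower | 1/4 | 1/3 |
| Arbitrary, with acceleration | lower | 1/5 | 2/7 |

Table 1: Exponent of $1/h$ in the worst-case iteration count for a fixed body, logarithmic factors omitted.

### 6.2 Example 2: a thin layer

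Let $\Omega=\Sigma\times(0,L)$, with $1/L$ an integer and a fixed elasticity tensor. The layer is clamped on its upper face, and $\Gamma_C=\Sigma$. Divide it into cubes of side $L$. The Korn, Poincaré and trace inequalities on these cubes give (H2) uniformly in $L$. They also give $\|v\|_{L^2(\Gamma_C)}^2\le CL\|v\|_a^2$, so $\kappa\le CL/h$ for every foundation. Proposition 4.1 and (6.1) then yield matching bounds.

**Corollary 6.2 (optimality of the constant parameter)** *For the layer, Algorithm 1 with $r_k=r^*$ has an iteration count of at most $C\sqrt{L/h}\,\Lambda$ for every foundation and load step. If $L\le h^{1/d}$, there are a foundation and a load step for which every sequence of penalty parameters has an iteration count of at least*
$$c\sqrt{L/h}\,\Lambda^{-3}\ge c'\sqrt\kappa\,\Lambda^{-3}.$$
*If $L\le h^{3/(2d+1)}$, the same lower bound holds for the accelerated algorithm.*

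## 7 Conclusion

When the foundation may be rough at the mesh scale, no selection of the scalar penalty parameter gives ADMM a worst-case iteration count that is bounded, or even polylogarithmic, in $1/h$. Up to logarithmic factors, the constant parameter of [12] is worst-case optimal on any fixed polyhedral body among rules with polylogarithmically many updates. On sufficiently thin layers it is optimal among all rules.

Two questions remain open. For a fixed body and unrestricted updates, the exact exponent lies between $(d-1)/(2d)$ and $1/2$. We also do not know whether Theorem 5.6 holds when all contact normals on a flat face equal its outward normal. The bounds do not apply to adaptive matrix-valued penalties, and they do not exclude faster convergence on a fixed smooth foundation.

## References

[1] BARTELS S. and MILICEVIC M. Alternating direction method of multipliers with variable step sizes. arXiv:1704.06069, 2017.

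[2] BEALS R., BUHRMAN H., CLEVE R., MOSCA M. and DE WOLF R. Quantum lower bounds by polynomials. *J. ACM*, 48:778–797, 2001.

[3] BEKAS C., KOKIOPOULOU E. and SAAD Y. An estimator for the diagonal of a matrix. *Appl. Numer. Math.*, 57:1214–1229, 2007.

[4] BORWEIN P. and ERDÉLYI T. *Polynomials and Polynomial Inequalities*. Springer, New York, 1995.

[5] BRENNER S.C. and SCOTT L.R. *The Mathematical Theory of Finite Element Methods*. Third edition, Springer, New York, 2008.

[6] CASADO-DÍAZ J., FERNÁNDEZ-CARA E. and SIMON J. Why viscous fluids adhere to rugose walls: a mathematical explanation. *J. Differential Equations*, 189:526–537, 2003.

[7] GHADIMI E., TEIXEIRA A., SHAMES I. and JOHANSSON M. Optimal parameter selection for the alternating direction method of multipliers (ADMM): quadratic problems. *IEEE Trans. Automat. Control*, 60:644–658, 2015.

[8] GISELSSON P. and BOYD S. Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. *IEEE Trans. Automat. Control*, 62:532–544, 2017.

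[9] GLOWINSKI R. and LE TALLEC P. *Augmented Lagrangian and Operator-Splitting Methods in Nonlinear Mechanics*. SIAM, Philadelphia, 1989.

[10] HE B.S., YANG H. and WANG S.L. Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities. *J. Optim. Theory Appl.*, 106:337–356, 2000.

[11] KOKO J. Uzawa block relaxation method for the unilateral contact problem. *J. Comput. Appl. Math.*, 235:2343–2356, 2011.

[12] KOKO J. Alternating direction method of multiplier for the unilateral contact problem with an automatic penalty parameter selection. Preprint hal-02047516, 2019.

[13] LIONS P.-L. and MERCIER B. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.*, 16:964–979, 1979.

[14] NEWMAN I. Private vs. common random bits in communication complexity. *Inform. Process. Lett.*, 39:67–71, 1991.

[15] NISAN N. and SZEGEDY M. On the degree of Boolean functions as real polynomials. *Comput. Complexity*, 4:301–313, 1994.

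[16] NISHIHARA R., LESSARD L., RECHT B., PACKARD A. and JORDAN M.I. A general analysis of the convergence of ADMM. In *Proc. ICML*, 2015.

[17] PAPADOPOULOS I.P.A. and HINTERMÜLLER M. Mesh-dependent iteration count growth in primal-dual active set strategies. arXiv:2607.26622, 2026.

[18] SMOLENSKY R. Algebraic methods in the theory of lower bounds for Boolean circuit complexity. In *Proc. 19th ACM STOC*, 77–82, 1987.

[19] STRASSEN V. Polynomials with rational coefficients which are hard to compute. *SIAM J. Comput.*, 3:128–149, 1974.

[20] WOODWORTH B. and SREBRO N. Tight complexity bounds for optimizing composite objectives. In *Advances in Neural Information Processing Systems* 29, 2016.

[21] WRIGGERS P. *Computational Contact Mechanics*. John Wiley & Sons, 2002.

[22] XU Z., FIGUEIREDO M.A.T. and GOLDSTEIN T. Adaptive ADMM with spectral penalty parameter selection. In *Proc. AISTATS*, 2017.

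[23] ZHANG R.Y. and WHITE J.K. GMRES-accelerated ADMM for quadratic objectives. *SIAM J. Optim.*, 28:3025–3056, 2018.
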